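\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Ct}{\ensuremath{\mathrm{C}^2}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\NEXP}{\textsf{NEXP}}
\newcommand{\coNEXP}{\textsf{coNEXP}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ds}{\mathbf{d}}
\newcommand{\tp}{\mathrm{tp}}

\title{The Completeness Problem for\\ Two-Variable Logic with Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula is complete if it implies or refutes every formula over its own vocabulary. For many modal logics with the finite model property, completeness is known to have the same complexity as validity. We prove that this also holds for \Ct, two-variable logic with counting over unary and binary predicates, where a complete sentence may have only infinite models, with infinitely many types of elements. The completeness problem for \Ct\ is \coNEXP-complete, with numbers in binary, both over all structures and over finite ones. We also prove that a \Ct\ sentence decides all first-order sentences over its vocabulary exactly when it has at most one model up to isomorphism, and that this property is \coNEXP-complete. Our main tool is a characterization of the labelled degree sequences of bounded degree, finite or infinite, whose realizations are all \Ct-equivalent.
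\end{abstract}

\section{Introduction}

A sentence $\varphi$ of a logic is \emph{complete} when it leaves no question of that logic open: for each sentence $\psi$ over the vocabulary of $\varphi$, either $\psi$ or $\neg\psi$ follows from $\varphi$. The \emph{completeness problem} asks whether a given sentence has this property. We solve this problem for \Ct, the two-variable fragment of first-order logic with counting quantifiers. Our main result is that it is decidable and has the same complexity as validity.

Achilleos \cite{Ach} introduced the problem, motivated in part by Artemov's point that one may replace a specification by a single model only if the specification is complete \cite{Art}. He found that, for the standard modal logics between \textbf{K} and \textbf{S5}, completeness is either trivial or exactly as hard as validity. Aceto, Achilleos, Francalanza, and Ing\'olfsd\'ottir extended this to the modal $\mu$-calculus \cite{AAFI}, and later work treats logics for simulation-based semantics \cite{AACI}. These logics have the finite model property, so a satisfiable complete formula describes a finite process.

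The last section of \cite{Ach} raises the question of what happens for other logics, and \Ct\ is a demanding test. It contains graded modal logic with converse, nominals, and the universal modality, and with it many description logics. On finite graphs, it distinguishes exactly what colour refinement does \cite{IL}. It is decidable \cite{GOR,PST,PH}, but it lacks the finite model property, and questions that compare two of its models can be undecidable. Separability by a counting-free two-variable formula is such a question \cite{KTWZ}.

Consider the sentence stating that an undirected graph has exactly one vertex of degree $1$ and that all other vertices have degree $2$. Each model consists of a ray, together with any number of cycles and two-way infinite paths. The vertices of the ray have pairwise different \Ct-types, and yet the sentence is complete. If we replace degree $2$ by degree $4$, then all models are still infinite, but the sentence is incomplete, since \Ct\ can ask whether two vertices at distance $2$ from the end are adjacent. A decision procedure must tell such cases apart with no finite model to inspect. To the best of our knowledge, even the decidability of the problem was not known. Table~\ref{tab:results} lists our results.

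\begin{table}[t]
\centering
\begin{tabular}{|l|c|}
\hline
Problem & Result\\
\hline
Completeness of a \Ct\ sentence & Theorem~\ref{thm:main}\\
Completeness of a \Ct\ sentence over finite structures & Theorem~\ref{thm:finite}\\
Completeness of a \Ct\ formula with one free variable & Theorem~\ref{thm:free}\\
Completeness for graded Boolean modal logic with converse and identity & Corollary~\ref{cor:modal}\\
First-order completeness, or categoricity, of a \Ct\ sentence & Theorem~\ref{thm:cat}\\
\hline
\end{tabular}
\caption{Problems that we prove \coNEXP-complete. Predicates are unary or binary, and numbers are written in binary.}
\label{tab:results}
\end{table}

The proof has two parts. We first show that the models of a complete sentence are, up to a definable change of vocabulary, the graphs with one fixed degree sequence of bounded degree. We then determine when all graphs with a given degree sequence are \Ct-equivalent. The answer is that they must consist of a small exceptional part, of regular parts, and of trees that grow in a prescribed way.

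The closest work on \Ct\ is by Kiefer, Schweitzer, and Selman \cite{KSS} and by Arvind, K\"obler, Rattan, and Verbitsky \cite{AKRV}. They decide whether a given finite structure or graph is determined up to isomorphism by its whole \Ct-theory. We start from one sentence and ask whether it determines the theory.

We use several known ideas. Protecting witnesses and moving them into a small set is a technique from satisfiability proofs \cite{GKV,PH}. Describing models of \Ct\ by degrees and linear equations is central to \cite{PH,KT}. The passage from almost equal neighbourhoods to graphs of bounded degree follows the treatment of near-uniform graphs in \cite{GHOLR}. Edge switches are a classical tool for degree sequences \cite{Hak}.

\paragraph*{Overview}
Section~\ref{sec:back} gives the background. Section~\ref{sec:reduction} reduces the completeness of sentences to that of degree sequences, and Section~\ref{sec:sequences} characterizes the complete sequences in Theorem~\ref{thm:sequences}. Section~\ref{sec:complexity} establishes the complexity of the problem. Section~\ref{sec:proof} proves Theorem~\ref{thm:sequences}, and Section~\ref{sec:variations} treats the variations.

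\section{Background}\label{sec:back}

\subsection{Two-Variable Logic with Counting}

Formulas of \Ct\ are built from the variables $x,y$, equality, unary and binary predicates, Boolean connectives, and quantifiers $\exists^{\ge k}$, with $k$ in binary. Two structures are \emph{equivalent} if they satisfy the same \Ct\ sentences. The \emph{\Ct-type} of an element is the set of \Ct\ formulas $\psi(x)$ that it satisfies. ``Definable'' means definable in \Ct. By the L\"owenheim--Skolem theorem it suffices to consider countable structures, and we write $\infty$ for $\aleph_0$.

\begin{definition}
A \Ct\ sentence $\varphi$ is \emph{complete} if $\varphi\models\psi$ or $\varphi\models\neg\psi$ for every \Ct\ sentence $\psi$ over the predicates of $\varphi$; that is, if all its models are equivalent.
\end{definition}

As in \cite{Ach}, unsatisfiable sentences are complete. We use the following results.

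\begin{theorem}[\cite{PH}]\label{thm:PH}
Satisfiability and finite satisfiability for \Ct\ are \NEXP-complete.
\end{theorem}

\begin{theorem}[\cite{ES,Pap}]\label{thm:ILP}
Suppose that a system of $k$ linear equations, whose coefficients and constants are integers of absolute value at most $M$, has a solution in $\mathbb N$. Then it has a solution in which the number of nonzero entries and their bit lengths are polynomial in $k$ and $\log M$, regardless of the number of unknowns.
\end{theorem}

\subsection{Types and Constraints}\label{sec:types}

Working from the inside out, we replace each quantified subformula of $\varphi$ by a new unary predicate $P$, and we add a conjunct $\forall x\,(P(x)\leftrightarrow\exists^{\ge k}y\,\theta(x,y))$ with $\theta$ quantifier-free. The new predicates are definable, so this affects neither equivalence nor isomorphism of models. We assume that $\varphi$ has this form.

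A \emph{1-type} describes the atoms true of one element. A \emph{2-type} describes the atoms true of an ordered pair of distinct elements, including their 1-types. We write $\tp(a,b)$ for the 2-type of $(a,b)$, $\bar\tau$ for the converse of $\tau$, and $\deg_\tau(a)$ for the number of $b$ with $\tp(a,b)=\tau$. Then $\varphi$ says that each element $a$ satisfies a list of \emph{constraints}, which depends on its 1-type. A constraint has one of the forms
\[
\sum_{\tau\in J}\deg_\tau(a)\ge k \quad\text{(lower)},\qquad\qquad \sum_{\tau\in J}\deg_\tau(a)<k\quad\text{(upper)},
\]
where $k\ge0$. We fix $n\ge\max(2,|\varphi|)$, exponential in a polynomial of $|\varphi|$, that bounds the numbers of 1-types and of 2-types, and the sum of the $k$ in each list.

A 2-type is \emph{loose} if it occurs in no upper constraint of its first 1-type. In a model, each $a$ has a set $W(a)$ of at most $n$ other elements that contains enough witnesses for its lower constraints, and all $b$ with $\tp(a,b)$ not loose. We say that $a$ \emph{protects} these elements. The constraints of $a$ remain true as long as it keeps the multiset of its 2-types to $W(a)$ and all its other 2-types are loose.

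Let $a,a'$ have the same 1-type, and let $b\neq a,a'$ be protected by neither. An \emph{exchange} at $b$ swaps $\tp(a,b)$ and $\tp(a',b)$. It changes only the degrees of $a$ and $a'$, and it produces a model.

\subsection{Graphs and Degree Sequences}

Our graphs have no loops or parallel edges. Vertices have colours. Each edge has a label in each direction: if $u\to v$ has label $e$, then $v\to u$ has label $\bar e$, where $e\mapsto\bar e$ is an involution, possibly with fixed points. There are finitely many colours and labels, and we view graphs as relational structures. On finite graphs, colour refinement compares \Ct-types and decides equivalence in polynomial time \cite{IL}.

A \emph{stub} is an edge as seen from one endpoint, with its outgoing label. The \emph{star} of a vertex consists of its colour and the finite multiset of the labels of its stubs. A \emph{degree sequence} $\ds$ assigns a positive integer or $\infty$ to each of finitely many stars, which we call \emph{finite} or \emph{infinite} accordingly. As an input, it is a list of stars with multiplicities in binary. A \emph{realization} of $\ds$ is a graph with exactly $\ds(\sigma)$ vertices of each star $\sigma$. We call $\ds$ \emph{complete} if all its realizations are equivalent.

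On graphs of bounded degree, stars are definable. So are the existence of walks with prescribed labels between definable sets, and the statement that there are exactly $j$ such walks. We use this without further comment.

A \emph{partial realization} has all the vertices, with their intended stars, but some stubs are \emph{free}, that is, not yet used by an edge.

\begin{lemma}\label{lem:extend}
Let all stars have at most $\Delta\ge2$ stubs. Suppose that, in a partial realization, for each label $e$ the numbers of free $e$-stubs and free $\bar e$-stubs are equal, are even or infinite if $e=\bar e$, and are either $0$ or at least $16\Delta^2$. Then it extends to a realization. The new edges can avoid any set of forbidden pairs in which each vertex occurs at most twice.
\end{lemma}

\begin{proof}
We treat one pair $e,\bar e$ at a time. Say that $u$ \emph{blocks} $v$ if they are equal, adjacent, or form a forbidden pair. A vertex blocks at most $3\Delta$ vertices. If there are infinitely many free $e$-stubs, we can therefore match them greedily along an enumeration.

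Otherwise, add the largest possible number of $e$-edges. Suppose that two free stubs remain, labelled $e$ at $a$ and $\bar e$ at $b$. All free $\bar e$-stubs lie at vertices blocked by $a$, so there are at most $3\Delta^2$ of them. Hence we have added more than $6\Delta^2$ edges. One of them, $c\to d$ with label $e$, touches no vertex blocked by $a$ or $b$. Replacing it by $a\to d$ and $c\to b$ contradicts maximality.
\end{proof}

\begin{corollary}\label{cor:extend}
Given $\ds$ and a finite graph with stars assigned to its vertices, it is in \NP\ to decide whether this graph extends to a realization of $\ds$.
\end{corollary}

\begin{proof}
Guess the missing edges of all labels with fewer than $16\Delta^2$ free stubs, and check the hypotheses of Lemma~\ref{lem:extend}.
\end{proof}

\section{The Completeness Problem and Degree Sequences}\label{sec:reduction}

\subsection{Completeness and Uniformity}

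Elements $a,a'$ \emph{disagree} at $b\ne a,a'$ if $\tp(a,b)\ne\tp(a',b)$. Let $D=26n^5$. We call $\varphi$ \emph{uniform} if, in each of its models, any two elements of the same 1-type disagree at no more than $D$ elements.

\begin{lemma}\label{lem:uniform}
Every complete sentence is uniform.
\end{lemma}

\begin{proof}
Let $\A$ be a model of a complete sentence $\varphi$. We first turn $\A$ into a model $\B$ in which degrees take few values.

Let $U$ contain $n$ elements of each 1-type, or all of them if there are fewer. Let $U'=U\cup\bigcup_{u\in U}W(u)$, so $|U|\le n^2$ and $|U'|\le2n^3$. For each $a\notin U'$ and each $b\in W(a)\setminus U$ with $a\notin W(b)$, choose $u\in U\setminus W(a)$ with the 1-type of $b$, using different $u$ for different $b$. Swap $\tp(a,b)$ and $\tp(a,u)$, and replace $b$ by $u$ in $W(a)$. No pair changes twice, and the original 2-types of $(b,a)$, $(a,u)$, and $(u,a)$ are loose. So we still have a model, with valid sets $W$.

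Call a pair outside $U$ \emph{tied} if one of its elements protects the other. Each element is now in at most $n+|U'|$ tied pairs, and the other pairs outside $U$ are loose in both directions. For each two 1-types $s,t$, we give all untied pairs between them the 2-type of one such pair. When $s=t$, we direct this 2-type along a tournament on the elements of type $s$ outside $U$. We choose the tournament so that one element beats all others, and so that among the others in- and out-degrees differ by at most one or are both infinite. This gives the model $\B$.

Let $\tau$ go from $s$ to $t$, and let $N$ be the number of elements of type $t$ outside $U$. In $\B$, the $\tau$-degree of an element outside $U$ is within $4n^3$ of $0$, $N/2$, or $N$. So $\deg_\tau$ takes at most $25n^3$ values. Moreover, if $s$ has infinitely many elements, then one of them has infinite degree for at most one 2-type to $t$. All models are equivalent to $\B$, and therefore:
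\begin{enumerate}
\item[(i)] in all models together, $\deg_\tau$ takes at most $25n^3$ finite values;
\item[(ii)] if $s$ has infinitely many elements and $\tau\ne\tau'$ go from $s$ to $t$, then in $\A$ some element of type $s$ has finite $\tau$-degree or finite $\tau'$-degree.
\end{enumerate}

Now suppose that $a,a'$ of type $s$ disagree at more than $D$ elements of $\A$. Then there are $\tau\ne\tau'$, from $s$ to some $t$, and a set $Q$ of more than $25n^3$ elements $b$, protected by neither, with $\tp(a,b)=\tau$ and $\tp(a',b)=\tau'$. Successive exchanges in $Q$ change $\deg_\tau(a)$ and $\deg_{\tau'}(a)$ by one at a time. By (i), both degrees are infinite.

If $s$ has infinitely many elements, take an element $z$ as in (ii), say with finite $\tau$-degree. Exchanges between $a$ and $z$ raise $\deg_\tau(z)$ through infinitely many values, contrary to (i).

So $s$ has finitely many elements, and $s\ne t$. Consider the definable set and function
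\[
P=\{b\mid \tp(c,b)=\tau'\text{ for some }c\},\qquad q(c)=|\{b\in P\mid\tp(c,b)=\tau\}|.
\]
Exchanges between elements of type $s$ preserve $P$. Fix two elements $b_1,b_2\in Q$. At every other $b\in P$ that has $\tp(a,b)=\tau$ and is protected by no element of type $s$, make an exchange between $a$ and some $c$ with $\tp(c,b)=\tau'$. The result is a model in which $q(a)$ is finite. Exchanging further at $b_1$ and then at $b_2$, we obtain three models in which $(q(a),q(a'))$ is $(i,j)$, $(i-1,j+1)$, and $(i-2,j+2)$, while the other values of $q$ agree. The finite multiset of the values of $q$ on type $s$ is not the same in all three. So they are not all equivalent, a contradiction.
\end{proof}

\subsection{The Graph of a Model}

For the rest of this section, $\varphi$ is uniform. Let $E=(D+1)^2$. A 1-type that occurs in a model $\A$ is \emph{large} if it has at least $5E$ elements, and \emph{small} otherwise. We use the same words for its elements.

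\begin{lemma}\label{lem:default}
For large $s,t$, there is a unique 2-type $\delta(s,t)$ that each element of type $s$ has to all but at most $E$ elements of type $t$. Its converse is $\delta(t,s)$.
\end{lemma}

\begin{proof}
Let $a$ have type $s$, and let $S\ni a$ be a set of $D+1$ elements of type $s$. All but at most $D^2+D+1\le E$ elements $b$ of type $t$ lie outside $S$ and receive the same 2-type from all of $S$. This 2-type is the same for all such $b$, since otherwise two of them disagree at all of $S$. It is unique and independent of $a$, because $5E-2E>D$. Finally, take disjoint sets of $2E+1$ elements of types $s$ and $t$. At most $2E(2E+1)$ pairs between them are exceptional in either direction, so some pair is exceptional in neither.
\end{proof}

For $a$ of large type $s$, put $\delta(a,t)=\delta(s,t)$ if $t$ is large. If $t$ is small, let $\delta(a,t)$ be the least 2-type, in a fixed order, that $a$ has to an element of type $t$. The \emph{default} of a pair $(a,b)$ of types $s,t$ is $\delta(a,t)$ if $a$ is large, the converse of $\delta(b,s)$ if $b$ is large, and a symbol $\bot=\bar\bot$ if both are small.

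The graph $G(\A)$ has the elements of $\A$ as vertices. The colour of $a$ is its 1-type together with, if $a$ is large, the entries $\delta(a,t)$. There is an edge $a\to b$, with label $(\tp(a,b),\delta)$, whenever $\tp(a,b)$ differs from its default $\delta$.

If a small $b$ is adjacent to a large $a$, then $b$ disagrees at $a$ with another element of its type. Hence all degrees are at most $\Delta=6nE+5ED$. The structures $\A$ and $G(\A)$ are definable in each other, by formulas that do not depend on $\A$. So two models are equivalent, or isomorphic, exactly when their graphs are.

A degree sequence is \emph{admissible} if it is that of $G(\A)$ for some model $\A$. Every admissible sequence is \emph{coherent}, in the sense that each of its stars, of 1-type $s$, passes the following checks. Here the sizes of the 1-types are read from the sequence.
\begin{enumerate}
\item Its colour has the form described above. If $s,t$ are large, then its entry for $t$ is the converse of the entry for $s$ in every star of type $t$.
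\item In each of its labels $(\tau,\delta)$, we have $\tau\ne\delta$, and $\tau$ goes from $s$ to a 1-type $t$ that occurs. We have $\delta=\bot$ exactly when $s,t$ are both small. If $s$ is large, then $\delta$ is the entry for $t$. If $s$ is small, then there are as many stubs with $\delta=\bot$ as there are other small vertices.
\item The numbers
\[
\deg_\tau=\#\{\text{other vertices to which the default is }\tau\}+\#\{\text{stubs }(\tau,\cdot)\}-\#\{\text{stubs }(\cdot,\tau)\}
\]
satisfy the constraints of $s$ and, if $s$ is large, yield the entries of the colour.
\end{enumerate}
These checks take time polynomial in $n$ and the length of the sequence.

\begin{lemma}\label{lem:coherent}
Every realization $H$ of a coherent sequence is $G(\B)$ for a model $\B$ of $\varphi$.
\end{lemma}

\begin{proof}
By the first two checks, small vertices are pairwise adjacent in $H$, and the second component of each label is the default of its pair. Define $\B$ by giving each edge the first component of its label, and each non-edge its default. The third check then computes the degrees of $\B$. So $\B$ is a model and $G(\B)=H$.
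\end{proof}

Equivalent graphs have the same degree sequence, so we obtain:

\begin{proposition}\label{prp:reduction}
A uniform sentence is complete if and only if it has at most one admissible sequence and this sequence is complete.
\end{proposition}

\subsection{Short Degree Sequences}

The \emph{totals} of a sequence are the number of vertices of each 1-type, the number of vertices with each given entry in their colour, and the number of stubs with each label. The number of totals is polynomial in $n$. Let $L=16\Delta^2$. Coherence is preserved when we change multiplicities, possibly to $0$, as long as every total below $L$ keeps its value and every other total stays at least $L$.

\begin{lemma}\label{lem:short}
If there is an admissible sequence, then there is one of length polynomial in $n$. If there are two, then there are two of length polynomial in $n$.
\end{lemma}

\begin{proof}
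Let $\ds$ be admissible. We change its multiplicities subject to three conditions:
\begin{itemize}
\item the totals are preserved up to $L$, as above;
\item each star that contains a label with total below $L$ keeps its multiplicity;
\item the totals of $e$ and $\bar e$ are equal, and are even or infinite if $e=\bar e$.
\end{itemize}
The result is coherent. It is also realizable: from a realization of $\ds$, keep the edges whose labels have totals below $L$, and apply Lemma~\ref{lem:extend}. So it is admissible.

For each infinite total, keep one infinite star that contributes to it, and drop the other infinite stars. The remaining conditions concern only finite stars. With slack variables, they form a solvable system of polynomially many linear equations with polynomially bounded coefficients and constants. Theorem~\ref{thm:ILP} gives a short admissible sequence $\ds_0$.

Now let $\ds$ be admissible with $\ds(\sigma)\ne\ds_0(\sigma)$, where absent stars have multiplicity $0$. We repeat the argument from $\ds$. If $\ds(\sigma)=\infty$, we also keep $\sigma$. If both values are finite, we add the inequality between them to the system. If only $\ds_0(\sigma)$ is infinite, nothing needs to be added. The result differs from $\ds_0$.
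\end{proof}

\section{Complete Degree Sequences}\label{sec:sequences}

We fix an arbitrary realizable degree sequence $\ds$. Let $m\ge2$ bound its number of stars, its number of labels, and its degrees, and let $K=100m^2$. A star $\sigma$ is \emph{common} if $\ds(\sigma)>K$, and \emph{rare} otherwise. We use the same words for vertices, and we write $X_0$ for the set of rare vertices.

\subsection{Routes}

We write $e\to f$ if some common star contains $\bar e$ and $f$ as two different stubs. Thus $e\to f$ if and only if $\bar f\to\bar e$. A \emph{route} of length $\ell\ge1$ is a sequence $e_1\to\cdots\to e_\ell$, and we then say that $e_1$ \emph{reaches} $e_\ell$. The route is \emph{cyclic} if also $e_\ell\to e_1$.

A label $e$ is \emph{forked} if $\bar e$ occurs in two different common stars. It is \emph{variable} if it reaches a forked label. Intuitively, a variable label does not determine which common stars lie ahead of it. Our first condition is:
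\begin{description}
\item[(C1)] There is no label $e$ such that $e$ and $\bar e$ are both variable.
\end{description}

Assume (C1). If $e$ is variable, we call $e$ \emph{up} and $\bar e$ \emph{down}. The remaining labels are \emph{plain}. For plain $e$, let $h(e)$ be the supremum of the lengths of routes of plain labels that start with $e$. We call $e$ \emph{up} if $h(e)>h(\bar e)$, \emph{down} if $h(e)<h(\bar e)$, \emph{level} if the two are equal and finite, and \emph{core} if both are infinite. A label is \emph{rising} if it is up or level.

\begin{lemma}\label{lem:labels}
\begin{enumerate}
\item Only up labels can be forked.
\item If a common star has a rising stub, then all its other stubs are down.
\item Each core label occurs in exactly one common star, and this star has at least two core stubs.
\end{enumerate}
\end{lemma}

\begin{proof}
Forked labels are variable, which gives (1). For (2), let $e,f$ be different stubs of a common star, neither of them down. Since $\bar f\to e$ and $\bar e\to f$, neither is variable, so both are plain. Then
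\[
h(e)\ge h(\bar e)\ge h(f)+1\ge h(\bar f)+1\ge h(e)+2,
\]
so both are core. For (3), let $e$ be core. Then $\bar e\to f$ for a plain $f$ with $h(f)=\infty$. So a common star contains $e$ and $f$, and it is unique by (1). As $\bar f\to e$, the label $f$ is core.
\end{proof}

\subsection{Components}

A \emph{core star} is a common star with a core stub, and its vertices are \emph{core vertices}. The core labels fall into \emph{components}: the classes of the least equivalence that relates $e$ to $\bar e$ and relates core labels of the same common star. For a component $B$, we speak of $B$-stubs and $B$-edges, and a \emph{$B$-star} is a common star with a $B$-stub. We view $B$ as a directed graph under $\to$. A subset of $B$ is \emph{closed} if it contains the successors in $B$ of its members.

\begin{lemma}\label{lem:components}
Every label of a component $B$ lies on a cycle in $B$. Either $B$ is strongly connected, or $B$ is the disjoint union of $S$ and $\bar S=\{\bar e\mid e\in S\}$, where $S$ is closed and strongly connected. For any such $S$, each $B$-star has exactly one stub in $\bar S$.
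\end{lemma}

\begin{proof}
Each label has a successor in $B$, by Lemma~\ref{lem:labels}. Let $S$ be a closed strongly connected part of $B$, so each label of $S$ lies on a cycle. If a $B$-star contains $\bar e$ with $e\in S$, then its other $B$-stubs are successors of $e$ and lie in $S$. If it contains $e\in S$, then it also contains $\bar f$ for a predecessor $f\in S$ of $e$, and the previous case applies. Hence $S\cup\bar S=B$. The set $\bar S$ is also a maximal strongly connected part, so it is equal to $S$ or disjoint from it.
\end{proof}

A \emph{source} of $B$ is a $B$-stub at a rare vertex. A component with a source is \emph{radial} if it has one of two forms:
\begin{itemize}
\item \emph{directed}: $B$ is a disjoint union $S\cup\bar S$ as above, and all sources have labels in $S$;
\item \emph{undirected}: $B$ is strongly connected, each $B$-star has exactly two $B$-stubs, and there is exactly one source.
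\end{itemize}
\begin{description}
\item[(C2)] Every component that has a source is radial.
\end{description}
The first example of the introduction has an undirected radial component. The second violates (C2).

\subsection{The Trunk}

For a realization $G$, let $X(G)$ be the least set that contains $X_0$ and contains every non-core vertex to which a rising edge leads from the set. The \emph{trunk} of $G$ is the subgraph induced by $X(G)$. We colour each of its vertices by its star in $G$ and by the multiset of pairs (label, star of the other end) of its edges that leave $X(G)$. We write $\lambda(v)$ for the \Ct-type of $v$ in the trunk. Let $p=m^2K$ and $K'=mK+p(p+1)(3m+4)$.
\begin{description}
\item[(C3)] Every realization $G$ has $|X(G)|\le K'$.
\item[(C4)] The trunks of all realizations are equivalent.
\item[(C5)] In each realization $G$, core vertices with the same star have the same multiset of pairs $(e,\lambda(v))$, taken over their down edges, with label $e$, to vertices $v\in X(G)$.
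\end{description}
Each condition presupposes the earlier ones.

\begin{theorem}\label{thm:sequences}
A realizable degree sequence is complete if and only if it satisfies \textup{(C1)--(C5)}.
\end{theorem}

We prove this in Section~\ref{sec:proof}. Since $K'$ is polynomial in $m$, however large the multiplicities are, we obtain short certificates.

\begin{corollary}\label{cor:NP}
It is in \NP\ to decide whether a degree sequence has two inequivalent realizations.
\end{corollary}

\begin{proof}
Certify realizability by Corollary~\ref{cor:extend}, and test (C1) and (C2) in polynomial time. To refute (C3), guess $K'+1$ vertices with their stars, their edges, and the stars of their neighbours. Check that they are generated from $X_0$ by the rule for $X(G)$, and apply Corollary~\ref{cor:extend}. In the same way we can guess and certify a whole trunk of size at most $K'$, with its neighbours. Two such guesses refute (C4), and one refutes (C5). For (C5), core vertices outside the guess have the empty multiset, and $\ds$ tells us whether there are any.
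\end{proof}

\section{The Complexity of Completeness}\label{sec:complexity}

\subsection{A Lower Bound}

As in \cite{Ach}, we obtain hardness by combining the input with a fixed complete description.

\begin{proposition}\label{prp:lower}
The completeness problem for \Ct\ is \coNEXP-hard, even for satisfiable sentences.
\end{proposition}

\begin{proof}
Given a sentence $\psi$, let $P$ be a new unary predicate. Let $\chi$ say that there is exactly one element, and that $P$ and all predicates of $\psi$ are empty. If $\psi$ is unsatisfiable, then $\chi\vee(\psi\wedge\exists x\,P(x))$ has exactly one model up to isomorphism. Otherwise it has two inequivalent models. Now apply Theorem~\ref{thm:PH}.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}\label{thm:main}
The completeness problem for \Ct\ sentences is \coNEXP-complete.
\end{theorem}

\begin{proof}
On input $\varphi$, our procedure chooses one of three tests non-deterministically, and accepts if the test succeeds.
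\begin{enumerate}
\item Verify that $\varphi$ is not uniform.
\item Guess two different sequences within the length bound of Lemma~\ref{lem:short}, and verify that both are coherent and realizable.
\item Guess one such sequence, and verify that it is coherent and has two inequivalent realizations.
\end{enumerate}

For the first test, take new unary predicates $P,P'$. Conjoin to $\varphi$ that each holds of exactly one element, that these elements have the same 1-type over the old predicates, and
\[
\exists^{\ge D+1}x\,\Bigl(\neg P(x)\wedge\neg P'(x)\wedge\bigvee_\beta\bigl(\exists y\,(P(y)\wedge\beta)\leftrightarrow\neg\exists y\,(P'(y)\wedge\beta)\bigr)\Bigr),
\]
where $\beta$ ranges over the atoms $R(x,y)$ and $R(y,x)$. This sentence has polynomial length, and it is satisfiable exactly when $\varphi$ is not uniform. So the test is in \NEXP\ by Theorem~\ref{thm:PH}. The other tests take non-deterministic time polynomial in $n$, by Corollaries~\ref{cor:extend} and~\ref{cor:NP}.

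If $\varphi$ is not uniform, then it is accepted, and it is incomplete by Lemma~\ref{lem:uniform}. If $\varphi$ is uniform, then by Lemmas~\ref{lem:coherent} and~\ref{lem:short} and Proposition~\ref{prp:reduction}, it is accepted exactly when it is incomplete. Hardness is Proposition~\ref{prp:lower}.
\end{proof}

\section{The Proof of Theorem~\ref{thm:sequences}}\label{sec:proof}

\paragraph{We first prove that a complete sequence satisfies the five conditions.}
We need a way to produce inequivalent realizations. A \emph{switch} replaces two edges $a\to b$ and $c\to d$ with the same label by $a\to d$ and $c\to b$. A single switch may destroy as many walks as it creates. We therefore prepare one switch for each edge of a path and take an alternating sum.

A \emph{ladder} on a route $e_1\to\cdots\to e_\ell$ in a realization $G$ consists of vertices $a_0,\dots,a_\ell$ and $c_1,d_1,\dots,c_\ell,d_\ell$. They are distinct, except that $a_0=a_\ell$ is allowed when $\ell\ge3$. For each $i$, the edges $a_{i-1}\to a_i$ and $c_i\to d_i$ have label $e_i$, and the pairs $a_{i-1},d_i$ and $c_i,a_i$ are not adjacent. These four pairs form the $i$th switch. For $I\subseteq\{1,\dots,\ell\}$, let $G_I$ be the realization obtained by performing the switches in $I$. A walk of length $\ell$ in some $G_I$ is \emph{transversal} if it uses one pair from each switch.

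\begin{lemma}\label{lem:ladder}
Let $\W$ be a set of labelled vertex sequences with $\ell$ steps that contains the walk $a_0\cdots a_\ell$. Let $N(I)$ be the number of its members that are walks in $G_I$, and suppose that it is always finite. If no transversal walk in $\W$ begins or ends at a vertex $c_i$ or $d_i$, then $N$ is not constant.
\end{lemma}

\begin{proof}
Consider $\sum_I(-1)^{|I|}N(I)$, which is $0$ if $N$ is constant. A member of $\W$ that misses some switch contributes $0$. A transversal walk cannot pass through $c_i$ or $d_i$, as that takes two steps in the $i$th switch. By hypothesis, a transversal member of $\W$ therefore uses exactly the edges $a_{i-1}a_i$. It is a walk only in $G_\emptyset$, and it contributes $1$. There is such a member, so the sum is positive.
\end{proof}

We can \emph{plant} a ladder in any realization, provided that $\ell\le3m$ and that all $e_i,\bar e_i$ occur in common stars. For $0<i<\ell$, choose $a_i$ with a star that witnesses $e_i\to e_{i+1}$. Choose $c_i$ and $d_i$ with any prescribed common stars that contain $e_i$ and $\bar e_i$, respectively. Since $(9m+1)(m+1)<K/2$, each vertex can be chosen distinct from and non-adjacent to the earlier ones, and outside a given finite set that contains at most half of the vertices of each common star. The ends $a_0,a_\ell$ are chosen in the same way or, if $\ell\ge3$, may be given in advance with two different stubs $e_1,\bar e_\ell$.

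Now delete all edges with labels $e_i$, except for at most $m$ edges that we may wish to keep and that use no stub needed for the ladder. Insert the $2\ell$ edges of the ladder and forbid its other $2\ell$ pairs. Each label $e_i$ has at least $K-4\ell-2m\ge16m^2$ free stubs, so Lemma~\ref{lem:extend} completes the graph. Edges with other labels are unchanged.

We need one more construction. If a label occurs in an infinite star, then so does its inverse. So we can \emph{grow a tree} from a free stub of an infinite star: attach a new vertex with a suitable infinite star, and continue from its other stubs. To obtain a \emph{tree-like} realization, start from any realization and keep only the vertices with finite stars, their edges, and their neighbours. Grow trees from the free stubs of this finite part. Then, for each infinite star, add infinitely many trees grown from a vertex with that star.

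\begin{lemma}
A complete sequence satisfies \textup{(C1)}.
\end{lemma}

\begin{proof}
If (C1) fails, then there is a route $e_1\to\cdots\to e_\ell$ with $\bar e_1$ and $e_\ell$ forked. Take a shortest one. Then $\ell\le m$, and none of $e_1,\dots,e_{\ell-1},\bar e_2,\dots,\bar e_\ell$ is forked. We will choose common stars $\sigma\ni e_1$ and $\sigma'\ni\bar e_\ell$, always with $\sigma'=\sigma$ if $\bar e_\ell=e_1$.

\emph{Case 1: some finite common star contains $e_1$ or $\bar e_\ell$.} Reversing the route if necessary, we take $\sigma$ finite. Plant a ladder with $a_0\neq a_\ell$, in which $a_0$ has star $\sigma$ and $c_1$ does not, and $a_\ell$ has star $\sigma'$ and $d_\ell$ does not. Let $\W$ consist of the sequences with labels $e_1,\dots,e_\ell$ from star $\sigma$ to star $\sigma'$.

Only consecutive switches share a vertex. So a transversal walk runs forwards from $\{a_0,c_1\}$ to $\{a_\ell,d_\ell\}$, or backwards. A member of $\W$ can run backwards only if $\bar e_\ell=e_1$, and then $\sigma=\sigma'$. In both directions, the stars exclude $c_1$ and $d_\ell$ as ends. By Lemma~\ref{lem:ladder}, $\ds$ is incomplete.

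\emph{Case 2: all common stars that contain $e_1$ or $\bar e_\ell$ are infinite.} Call the labels $\bar e_1$ and $e_\ell$ \emph{signed}. An edge with label $\bar e_1$ is positive if it leads to star $\sigma$, and an edge with label $e_\ell$ is positive if it leads to star $\sigma'$. Other edges with these labels are negative. A walk $v_0\cdots v_\ell$ with labels $e_1,\dots,e_\ell$ is \emph{mixed} if $v_1\to v_0$ and $v_{\ell-1}\to v_\ell$ have different signs.

We can grow trees without mixed walks. When we attach a new vertex $v$ to $u$ along a signed label, we are free to choose the sign of $u\to v$. If $\ell=1$, we choose the sign of $v\to u$. If $\ell\ge2$, then no edge is signed in both directions, and we give signs to the vertices as well. A new signed edge $u\to v$ gets the sign of $u$. The vertex $v$ gets the sign of $v\to u$ if that edge is signed, and the sign of $u$ otherwise. Then every signed edge has the sign of its first vertex. The labels $e_2,\dots,e_{\ell-1}$ and their inverses are unsigned, so $v_1,\dots,v_{\ell-1}$ have equal signs, and no walk in the tree is mixed. Thus some tree-like realization has only finitely many mixed walks.

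On the other hand, the stars that witness our route are infinite, by induction along the unforked labels $e_1,\dots,e_{\ell-1}$. So some tree of infinite stars contains a mixed walk. Adding infinitely many copies of it gives an inequivalent realization.
\end{proof}

From now on we assume (C1).

\begin{lemma}\label{lem:marks}
Let $B$ be a component and $G$ a realization. Let $Z$ be a finite set that contains at most half of the vertices of each common star, and let $F$ be a set of at most $m$ $B$-edges within $Z$. Suppose that one formula defines $Z$ in all realizations obtained from $G$ by rearranging $B$-edges outside $F$. Suppose also that two different stubs at vertices of $Z$, not used by $F$, have labels $e,f\in B$, and that $e$ reaches $\bar f$ within $B$. Then $\ds$ is incomplete.
\end{lemma}

\begin{proof}
Going twice around a shortest cycle through $e$, and then to $\bar f$, gives a route in $B$ of length between $3$ and $3m$. Plant a ladder on it that keeps $F$, has the two given stubs at its ends, and has all other vertices outside $Z$. Apply Lemma~\ref{lem:ladder} to the sequences from $Z$ to $Z$.
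\end{proof}

\begin{lemma}
A complete sequence satisfies \textup{(C2)}.
\end{lemma}

\begin{proof}
Let $B$ have a source and not be radial. Call a label \emph{universal} if it reaches all of $B$ within $B$. If $B$ is strongly connected, then all labels are universal. Otherwise, write $B=S\cup\bar S$ as in Lemma~\ref{lem:components}. If there are sources $e\in S$ and $f\in\bar S$, then $e$ reaches $\bar f$, and Lemma~\ref{lem:marks} applies with $Z=X_0$. If not, then, as $B$ is not radial, all sources lie in $\bar S$ and $\bar S$ is not closed. In that case all labels of $\bar S$ are universal.

So we may assume that all sources are universal. If there are two, then Lemma~\ref{lem:marks} again applies with $Z=X_0$.

Let there be exactly one source, with label $f_1$. Some $B$-star has at least three $B$-stubs. In the strongly connected case this holds because $B$ is not radial. In the other case, a step from $\bar S$ to $S$ gives a star with two stubs in $S$, besides its stub in $\bar S$. Follow the forced route $f_1\to\cdots\to f_k$ through stars with two $B$-stubs, until the star that contains $\bar f_k$ has at least three. Since $f_1$ is universal, this happens with $k\le m$.

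Apart from the entering stub, the last star has at least two $B$-stubs, and one of them is universal. Indeed, in the second case $f_1,\dots,f_k$ all lie in $\bar S$, so the entering stub is not the one in $\bar S$. By Lemma~\ref{lem:extend}, as in planting, some realization contains a path from the source through common vertices with labels $f_1,\dots,f_k$. Let $F$ be its edges and $Z$ its vertices. As long as $F$ is kept, $Z$ is the set of vertices within $k$ $B$-edges of the vertex with the source. So Lemma~\ref{lem:marks} applies to two stubs at the end of the path.
\end{proof}

\begin{lemma}
A complete sequence satisfies \textup{(C3)}.
\end{lemma}

\begin{proof}
Suppose that $X=X(G)$ has more than $K'$ vertices, and let $Y=X\setminus X_0$. At most $p$ edges start in $X_0$, and each vertex of $Y$ has at most one rising edge. So there are at most $p$ maximal walks that start in $X_0$ and then follow rising edges within $Y$, and they cover $Y$.

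\emph{Case 1: $X$ is finite.} Its size is then expressed by a sentence, so it suffices to find a realization with a smaller trunk. At most $p+|Y|$ rising edges lead from $X$ to $Y$, and each vertex of $Y$ receives one. So at most $p$ vertices of $Y$ receive more than one. As $|Y|>p(p+1)(3m+4)$, there is a rising path $v_0\cdots v_{3m+2}$ of distinct vertices of $Y$, each of which receives exactly one rising edge from $X$.

There are $i\ge1$ and $j\ge i+3$ such that $v_i\to v_{i+1}$ and $v_j\to v_{j+1}$ have the same label. Every edge within $Y$ is rising in some direction, so only consecutive vertices among $v_1,\dots,v_{3m+2}$ are adjacent. We may therefore switch to $v_i\to v_{j+1}$ and $v_j\to v_{i+1}$. In the new realization, $X\setminus\{v_{i+1},\dots,v_j\}$ is closed under the rule for the trunk.

\emph{Case 2: $X$ is infinite.} Then one of the walks is an infinite path $v_0v_1\cdots$ of distinct vertices, with labels $e_1\to e_2\to\cdots$. If some $e_i$ were plain, then so would be all later ones, and the finite numbers $h(\bar e_j)$ would increase forever. So all $e_i$ are variable. If $e_i$ is not forked, then every route from it to a forked label continues with $e_{i+1}$, by Lemma~\ref{lem:labels}. Hence some forked label $e$ occurs infinitely often.

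All $v_j$ with $j\ge1$ have infinite stars. This is clear for large $j$. It passes from $v_{j+1}$ to $v_j$, because the down label $\bar e_{j+1}$ is not forked.

The \emph{word} of a walk is its sequence of stars and labels. Choose $i$ with $e_i=e$ so large that, among the at most $p$ maximal walks, any whose word agrees with ours up to $v_{i-1}$ has the same word as ours. Let $\sigma'$ be a common star that contains $\bar e$ and is not the star of $v_i$. Then no walk of $G$ has the word of $v_0\cdots v_{i-1}$ followed by $e,\sigma'$.

There is a vertex $u$ with star $\sigma'$ that is not among $v_0,\dots,v_{i-1}$ and is not adjacent to $v_{i-1}$. This is clear if $\sigma'$ is infinite, and otherwise none of its more than $K$ vertices lies on the path. Delete all $e$-edges that are not on $v_0\cdots v_{i-1}$, add $v_{i-1}\to u$, and apply Lemma~\ref{lem:extend}. The new realization has a walk with the missing word, so it is not equivalent to $G$.
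\end{proof}

\begin{lemma}
A complete sequence satisfies \textup{(C4)} and \textup{(C5)}.
\end{lemma}

\begin{proof}
By (C3), the same formulas define the trunk in all realizations. This gives (C4).

Let (C5) fail in $G$ for a $B$-star $\sigma$. The multisets divide the vertices with star $\sigma$ into at least two classes, and only the class of the empty multiset can be infinite. So some class $Z$ is finite and contains at most half of these vertices.

Rearranging $B$-edges does not change $X(G)$. It does not change the trunk either. The only $B$-stubs in $X(G)$ are sources, by (C2) no two sources can be joined, and so each leads to the core star determined by its label. Hence one formula defines $Z$ in all these realizations. Take a $B$-stub $e$ of $\sigma$, and its predecessor $f$ on a cycle in $B$. Then $\bar f$ is another stub of $\sigma$, and $e$ reaches $f$. So Lemma~\ref{lem:marks} applies.
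\end{proof}

\paragraph{We now prove that a sequence that satisfies the five conditions is complete.}
We first observe that the stars of a radial component $B$ are infinite. If they were all finite, then in the directed case there would be more stubs in $S$ than in $\bar S$, and in the undirected case the number of $B$-stubs would be odd. Once one $B$-star is infinite, so are the stars with the inverse labels, and hence all $B$-stars. By (C3) and (C5), no vertex with such a star has a down edge into the trunk.

Let $G$ be a realization and $X=X(G)$. We give some vertices outside $X$ a \emph{parent edge}:
\begin{itemize}
\item a vertex with an up edge gets that edge;
\item a vertex of a directed radial component gets its edge with label in $\bar S$;
\item in an undirected radial component $B$, the $B$-edges form one ray from the source, together with cycles and two-way infinite paths. We direct the ray towards the source, and each cycle or path in one of its two directions. Each vertex gets its outgoing edge.
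\end{itemize}
All other vertices, including those of $X$, are \emph{roots}. No edge is a parent edge in both directions. The \emph{kind} of $v$ is $\lambda(v)$ if $v\in X$. Otherwise it is the star of $v$, together with the label of its parent edge if there is one.

\begin{lemma}\label{lem:kinds}
\begin{enumerate}
\item Every edge is a parent edge in one direction, or joins two roots.
\item The kind of a vertex determines the multiset of pairs (label, kind of the other end) of its edges other than its parent edge, in the same way in all realizations.
\item Each kind has the same number of vertices in all realizations.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) An up edge from outside $X$ is a parent edge. An up edge from $X$ ends in $X$ or at a core vertex, whose component is not radial by the observation above. A level edge has both ends in $X$ or both outside $X$, and in the latter case they are roots by Lemma~\ref{lem:labels}. A core edge is a parent edge in one direction if its component is radial. Otherwise the component has no source, and the edge joins two roots.

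(2) For a vertex of $X$, the type $\lambda$ determines this multiset for the edges within $X$. Its colour in the trunk gives the labels of the other edges and the stars of their ends. Outside $X$, the star determines whether a vertex is a root, so by (1) these data give the kinds.

For a vertex outside $X$, the edges in question are not up, and so their labels are not forked. If such an edge ends outside $X$, its label determines the star and the kind of its end. It can end in $X$ only if it is a down edge from a core vertex. By (C5), all vertices of a core star $\sigma$ have the same number of down edges with a given label to a given type $\lambda$. The total number of these edges is determined by the trunk, so by (C4) it is the same in all realizations. The number for one vertex is this total divided by $\ds(\sigma)$, or $0$ if $\sigma$ is infinite.

(3) For kinds in $X$, this is (C4). It follows that each star has the same number of vertices outside $X$ in all realizations. The star determines the kind, except in an undirected radial component $B$. There, each label has exactly one successor in $B$, so $B$ is a single cycle under $\to$. The ray runs through this cycle forever, and each of the kinds occurs infinitely often.
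\end{proof}

The \emph{$r$-address} of $v$ is the sequence of the kinds of $v$ and of its first $r$ ancestors, where we stop early at a root. Let $|\kappa|$ be the number of vertices of kind $\kappa$, and let $c(\kappa,\kappa')$ be the number of children of kind $\kappa'$ of each of them. The number of vertices with $r$-address $\kappa_0\cdots\kappa_j$ is
\begin{equation}\label{eq:address}
|\kappa_j|\cdot\prod_{i=1}^{j}c(\kappa_i,\kappa_{i-1}),
\end{equation}
where $\infty\cdot0=0$. By Lemma~\ref{lem:kinds}, this number is the same in all realizations.

\begin{lemma}\label{lem:address}
Vertices with the same $r$-address, in any two realizations, satisfy the same \Ct\ formulas $\psi(x)$ of quantifier depth at most $r$.
\end{lemma}

\begin{proof}
We use induction on $r$. The case $r=0$ is clear. By Lemma~\ref{lem:kinds}, each neighbour of $v$ is its parent, a child, or, if $v$ is a root, another root. Hence the $(r+1)$-address of $v$ determines the multiset of pairs (label, $r$-address) of its neighbours. Subtracting these finitely many vertices and $v$ itself from \eqref{eq:address}, it also determines how many of the remaining vertices have each $r$-address.

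Let $\theta(x,y)$ have depth at most $r$. By induction, the truth of $\theta(v,w)$ depends only on the $r$-addresses of $v$ and $w$, on whether $v=w$, and on the label of the edge between them, if any. So the $(r+1)$-address of $v$ determines the truth of $\exists^{\ge k}y\,\theta(v,y)$.
\end{proof}

For every $r$, any two realizations contain vertices with the same $r$-address. So they satisfy the same sentences, and Theorem~\ref{thm:sequences} is proved. \qed

\section{Variations and Other Considerations}\label{sec:variations}

\subsection{Completeness over Finite Structures}

\begin{theorem}\label{thm:finite}
It is \coNEXP-complete to decide whether all finite models of a \Ct\ sentence are equivalent.
\end{theorem}

\begin{proof}
Read ``model'' as ``finite model'' in Sections~\ref{sec:reduction} and~\ref{sec:complexity}, and use only sequences with finite multiplicities. The constructions of Lemma~\ref{lem:uniform} preserve the domain, and Lemma~\ref{lem:short} introduces no infinite multiplicity. Theorem~\ref{thm:PH} covers finite satisfiability.
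\end{proof}

\subsection{Free Variables and Modal Logic}

Modal formulas are evaluated at a state, so they correspond to formulas with one free variable. We call $\varphi(x)$ \emph{complete} if it implies $\psi(x)$ or $\neg\psi(x)$ for every \Ct\ formula $\psi(x)$ over its predicates.

\begin{theorem}\label{thm:free}
The completeness problem for \Ct\ formulas with one free variable is \coNEXP-complete.
\end{theorem}

\begin{proof}
For hardness, conjoin $x=x$ to the sentence of Proposition~\ref{prp:lower}. For the upper bound, note that $\varphi(x)$ is complete exactly when $\exists x\,\varphi$ is complete and, in a model of that sentence, all elements that satisfy $\varphi$ have the same \Ct-type. Assume that $\exists x\,\varphi$ is complete and satisfiable, and in the form of Section~\ref{sec:types}. Then the kind of an element determines whether it satisfies $\varphi$.

We claim that the elements that satisfy $\varphi$ have the same \Ct-type exactly when they have the same $r$-address for every $r$. One direction is Lemma~\ref{lem:address}. For the other, suppose first that one of them lies in an undirected radial component or has an ancestor there. The kind of that vertex occurs infinitely often on the ray. By Lemma~\ref{lem:kinds}, $\varphi$ then holds at arbitrarily large finite distances from $X_0$, and so at elements of different types. In the remaining case, all parent edges in question are determined by stars, so the addresses are definable and the claim follows.

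By \eqref{eq:address}, the addresses agree exactly when only one kind satisfies $\varphi$, and each non-root kind obtained from it by repeatedly passing to parents has only one possible parent kind. We can check this in time polynomial in $n$ from the admissible sequence and one trunk. So, to certify that $\varphi(x)$ is incomplete, we either certify that $\exists x\,\varphi$ is incomplete, or guess and certify such a sequence and trunk for which the check fails.
\end{proof}

\emph{Graded Boolean modal logic with converse and identity} has modalities $\langle\beta\rangle^{\ge k}$, with $k$ in binary, where $\beta$ is a Boolean combination of accessibility relations, their converses, and the identity. Completeness refers to the formulas over the same propositional variables and relations.

\begin{corollary}\label{cor:modal}
The completeness problem for this modal logic is \coNEXP-complete.
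\end{corollary}

\begin{proof}
The standard translation into \Ct\ takes polynomial time. Conversely, every \Ct\ formula $\psi(x)$ has a modal equivalent over the same vocabulary, as in \cite{LSW} for the case without counting. In $\exists^{\ge k}y\,\theta$, we split cases on the subformulas in $x$, and distribute $k$ over the truth assignments to the binary atoms. So the standard translation preserves and reflects completeness, and Theorem~\ref{thm:free} applies. The reduction of Proposition~\ref{prp:lower} can be written in this language, whose satisfiability problem is \NEXP-hard \cite{LS}.
\end{proof}

\subsection{First-Order Completeness and Categoricity}

We can also require a \Ct\ sentence to decide sentences with any number of variables. A finite graph is \emph{identified} by \Ct\ if it is isomorphic to every graph equivalent to it. The classification of edge-coloured graphs by Kiefer, Schweitzer, and Selman \cite[Theorem~27]{KSS} characterizes this property by conditions on the colour refinement partition that can be checked in polynomial time. We use it only for the upper bound in the next theorem.

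\begin{theorem}\label{thm:cat}
A \Ct\ sentence decides every first-order sentence over its predicates if and only if it has at most one model up to isomorphism, which is then finite. This property is \coNEXP-complete.
\end{theorem}

\begin{proof}
Let $\varphi$ be satisfiable and decide every first-order sentence. It is complete, so it has a unique admissible sequence $\ds$. Suppose that $\ds$ has an infinite star, and take a tree-like realization, which has only finitely many cycles.

If infinite stars witness a cyclic route, repeat it to a length $\ell\ge3$, form a corresponding cycle of new vertices, and grow trees from its free stubs. Adding this graph changes the finite number of cycles of length $\ell$, which first-order logic detects. If there is no such route, then all grown trees are finite. Keeping only $L$ of the trees added for each infinite star gives a finite graph with a coherent sequence, so $\varphi$ also has a finite model. Both cases are contradictory. Hence the models of $\varphi$ are finite and elementarily equivalent, and so isomorphic. The converse is immediate.

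Hardness follows from the proof of Proposition~\ref{prp:lower}. For the upper bound, let $\ds$ be realizable and complete, with finite multiplicities. We claim that its realizations are all isomorphic exactly when there is no cyclic route and the trunk is identified by \Ct.

If there is a cyclic route, repeat a shortest one to a length between $3$ and $3m$, and plant a ladder with $a_0=a_\ell$. A closed transversal walk cannot begin at $c_i$ or $d_i$, since its first and last steps would lie in the same switch. By Lemma~\ref{lem:ladder}, two realizations have different numbers of closed walks of length $\ell$.

If there is no cyclic route, then there are no core labels, and each chain of parents ends at a root. The tree of descendants of a root is determined by its kind. A root outside the trunk is adjacent to at most one other root, along a level edge, and the two kinds determine each other. By Lemma~\ref{lem:kinds}, realizations are therefore isomorphic exactly when their trunks are. Moreover, any graph equivalent to the trunk can replace it, along a bijection that preserves colours. That graph is the trunk of the new realization, because no rising edge leaves it, and reachability from $X_0$ in at most $K'$ rising steps is definable. This proves the claim.

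Thus $\varphi$ has two non-isomorphic models exactly when it is incomplete, or it has a short admissible sequence with an infinite star, a cyclic route, or a trunk of size at most $K'$ that is not identified. Each of these can be certified in \NEXP.
\end{proof}

\subsection{More Logics}

With three variables, satisfiability is undecidable, and the reduction of Proposition~\ref{prp:lower} shows that completeness is undecidable too. Our results do not automatically pass to fragments of \Ct, because deciding the formulas of a weaker language is a different property. We also leave open the variation in which a \Ct\ sentence may use auxiliary predicates and is only required to decide the sentences that avoid them.

\end{document}
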